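# Treatment recommendation under single-index contrast function without identification of the index

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study treatment recommendation in a randomised trial whose contrast function is an unknown increasing function of a linear index. Existing single-index theory relies on conditions that identify the index. We determine the minimax regret, up to a small power of $\log n$, without such conditions. The link is assumed to have smoothness $r\ge1$ and positive slope near its zero. The covariates have $q>2$ moments and satisfy margin and eigenvalue conditions, and the outcome has a bounded conditional moment of order above two. With $2\le p\le n$ covariates, our rule has regret of order at most

$$p/n+\min\{(p/n)^{2/3},\ n^{-2qr/(3qr+2)}\}.$$

A lower bound matches this within a factor $(\log n)^{2/(3qr+2)}$. Both bounds are extended to sparse indices in high dimension. If also $r\ge2$ and the design is nondegenerate, the same procedure estimates the index and the treatment threshold at the minimax rate. The procedure uses exhaustive search and requires the constants in the assumptions.

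**KEYWORDS** Covariate moments; minimax regret; personalised medicine; semiparametric model; weak identification

## 1. Introduction

A treatment that helps some patients may harm others. The best assignment is given by the sign of the contrast function, which is the difference of the mean outcomes under two treatments given the covariates. Xiong, Yu, and Shao (2017) modelled the contrast as $g(\beta^TZ)$, with $g$ increasing, $g(0)=0$ and an intercept included in $Z$. Their Theorem 3.1 concerns a fixed number of covariates with a fixed joint density. It asserts that a kernel estimator of $g'(0)\beta$ is asymptotically normal, with error of order $n^{-2/5}$ at the best bandwidth. Such an error corresponds to a regret, or loss in mean outcome, of order $n^{-4/5}$.

Related work follows two approaches. The first estimates the index and then the link or the threshold (Fan, Lu, Song, & Zhou, 2017; Liang & Yu, 2022; Song et al., 2017). Sparse versions are given by Dai, Song, Barber, and Raskutti (2021) and Wu, Wang, and Fu (2023). The sharpest regret bound of this type known to us is due to Ma and Cai (2025), for bandits with rank-monotone responses. With $p$ covariates, link smoothness $r$ and margin exponent one, their regret per patient is $p/n+n^{-2r/(2r+1)}$ up to logarithms. These results need conditions that identify the index, typically variation of the covariates given the index. Such conditions can fail for discrete covariates, or when some covariates are nearly functions of the index, even if the covariance matrix is well conditioned.

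The second approach maximises the empirical mean outcome over a class of rules (Kitagawa & Tetenov, 2018; Massart & Nédélec, 2006). It needs no identification. Under a margin condition with exponent one, it gives the rate $(p/n)^{2/3}$ for linear rules, up to a logarithm that Hanneke, Wang, and Xu (2026) removed for general VC classes of classifiers. If only the decision boundary is assumed linear, this cube-root behaviour cannot be improved (Mukherjee, Banerjee, & Ritov, 2021).

We ask what the single-index model is worth when the index need not be identified. Suppose that the covariates have $q>2$ moments, and let $\kappa=2/(3qr+2)$. Under conditions (C1)–(C3) below, we improve $(p/n)^{2/3}$ to

$$p/n+\{\min(p,n^\kappa)/n\}^{2/3},$$

and show for $2\le p\le n$ that this is optimal within a factor $(\log n)^\kappa$. The reason is that only about $n^\kappa$ directions of the index can be confused with a change of link. To our knowledge both bounds are new. For nondegenerate designs and $r\ge2$, the same rule has regret of order $p/n+n^{-2r/(2r+1)}$. This last rate has the form found by Ma and Cai (2025), here without logarithms or rank monotonicity.

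Section 2 gives the model and a preliminary bound on the set of indices that fit it almost equally well. Section 3 gives the procedure and the upper and lower bounds, allowing for sparsity. Proofs are in the Appendix.

## 2. Model and preliminaries

Let $Y$ be the outcome and $Z=(1,X^T)^T$, where $X\in\mathbb R^p$. The treatment $A\in\{0,1\}$ is independent of $Z$, with known $P(A=1)=\pi\in(0,1)$. The single-index contrast model is

$$\Delta(Z)=E(Y|A=1,Z)-E(Y|A=0,Z)=g(\beta^TZ). \tag{1}$$

Write $U=\beta^TZ$ and $W=Y\{A/\pi-(1-A)/(1-\pi)\}$, so that $E(W|Z)=\Delta(Z)$. We use $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for the $L_2(P)$ norm. A vector $b\in\mathbb R^{p+1}$ has intercept $b_0$ and slope $b_*$, and $e_0=(1,0,\ldots,0)^T$. A vector is $s$-sparse if it has at most $s$ non-zero components.

Fix $r\ge1$, $q>2$, $\nu>2$, $L\ge1$ and $\Lambda\ge1$. Positive constants $c,C,C_1,\ldots$ depend only on these five numbers. For $2\le s\le p$, let

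$$\Theta=\{b:\ |b_0|\le L,\ \|b_*\|=1,\ b_*\text{ is }s\text{-sparse}\}.$$

Let $\ell=\lceil r\rceil-1$. The $C^r$ norm of a function is the largest of the sup norms of its derivatives of orders $0,\ldots,\ell$ and the $(r-\ell)$-Hölder constant of its $\ell$th derivative. Let $\mathcal G$ consist of the functions $\gamma$ on $[-1,1]$ with $C^r$ norm at most $L$, $\gamma(0)=0$, and $\gamma(u)-\gamma(u')\ge(u-u')/L$ for $u>u'$. We extend them continuously by constants outside $[-1,1]$. Put $c_0=1/(2L)$ and $S=\{|\Delta(Z)|\le c_0/2\}$. Our conditions are as follows.

- **(C1)** $\beta\in\Theta$ and $g\in\mathcal G$. Also, $\Delta(Z)=g(U)$ when $|U|\le1$, and $\mathrm{sign}(U)\Delta(Z)\ge1/L$ when $|U|>1$.
- **(C2)** $E(|W|^\nu\,|\,Z)\le L^\nu$.
- **(C3)** For every unit vector $v$ and every $x\ge n^{-1/2}$, $E\{|v^TZ|^qI(|U|\le x)\}\le\Lambda\min(x,1)$. If $v_*$ is $2s$-sparse, then also $E\{(v^TZ)^2I_S\}\ge1/\Lambda$.

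We call the design nondegenerate if the following holds as well.

- **(C4)** Every interval in $[-1/\Lambda,1/\Lambda]$ of length $x\ge n^{-1/2}$ contains $U$ with probability at least $x/\Lambda$. Also, $E\{\mathrm{var}(w^TX|U)I_S\}\ge1/\Lambda$ for every $2s$-sparse unit vector $w$ orthogonal to $\beta_*$.

Some remarks on these conditions are in order.

(1) Condition (C1) imposes model (1) only in a band around the decision boundary. Any band of fixed width is covered by changing the units of $X$.

(2) The first part of (C3) combines a moment bound with a margin condition. The second part is a sparse eigenvalue condition among patients with moderate effects. No density is required.

(3) Conditions (C1)–(C3) do not identify $\beta$. For example, let $X_1$ be uniform on $[-1,1]$, $X_2=X_1^2$ and $\Delta=X_1$. Then $X_1+aX_2$ is a valid index, after normalisation, for all small $|a|$.

(4) Suppose that $p$ and the law are fixed, $X$ has a density and $E\|Z\|^q<\infty$. Suppose also that, near zero, the density $f_U$ of $U$ is bounded away from zero and $f_U(u)E(\|Z\|^q|U=u)$ is bounded. Then (C3) and (C4) hold for some $\Lambda$, because the two quadratic forms involved are positive definite. The moment requirements are additional to those stated in Theorem 3.1 of Xiong et al. (2017). In particular, (C2) makes $\Delta$ bounded.

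The regret of a rule $\mathcal D$ is the optimal mean outcome minus the mean outcome under $\mathcal D$:

$$\mathrm{Reg}(\mathcal D)=E\big[|\Delta(Z)|\,I\{\mathcal D(Z)\ne I(U>0)\}\big].$$

We write $\mathrm{Reg}(b)$ for the regret of $\mathcal D_b(Z)=I(b^TZ>0)$. Conditions (C1) and (C2) give

$$\min(|U|,1)/L\le|\Delta(Z)|\le L\min(|U|,1). \tag{2}$$

We now give the result on which the method rests. Let $[x]$ be the point of $[-c_0,c_0]$ nearest to $x$. Put $f_{b,\gamma}(Z)=[\gamma(b^TZ)]$ and $f^*=[\Delta]$. By (C1), $f^*=f_{\beta,g}$. Every function $f$ of $Z$ with $|f|\le c_0$ satisfies

$$\mathcal E(f):=E\{(W-f)^2-(W-f^*)^2\}=\|f-f^*\|_2^2+2E\{(\Delta-f^*)(f^*-f)\}\ge\|f-f^*\|_2^2. \tag{3}$$

Least squares can therefore locate the index within a set of the form

$$B(\rho)=\{b\in\Theta:\ \|f_{b,\gamma}-f^*\|_2\le\rho\text{ for some }\gamma\in\mathcal G\}.$$

By Remark (3), its diameter need not tend to zero with $\rho$. However, its packing number at scale $\rho$ has a bound free of $p$.

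**Lemma 2.1:** *Assume (C1)–(C3). There is $C_1\ge1$ such that the following hold for all $\rho>0$.*

*(i) If $b_1$ and $b_2$ belong to $B(\rho)$ with the same link $\gamma$, then $\|b_1-b_2\|\le C_1\rho$.*

*(ii) Let $N(\rho)$ be the largest size of a subset of $B(\rho)$ whose pairwise distances exceed $2C_1\rho$. Then*

$$\log N(\rho)\le Cs\log\{1+\rho^{-2/(qr)}/s\}.$$

Part (i) and the entropy of $\mathcal G$ would suggest the bound $\rho^{-1/r}$. The factor $2/q$ in the exponent comes from the covariate moments. It reflects the classical fact that the largest nearly Euclidean subspaces of $\ell_q^J$ have dimension of order $J^{2/q}$ (Figiel, Lindenstrauss, & Milman, 1977).

## 3. Methodology and theory

We observe $n\ge4$ independent copies of $(Y,Z,A)$. Define

$$\kappa=\frac2{3qr+2},\qquad d(x)=s\log\Big\{1+\frac{\min(p,x)}s\Big\},\qquad k=d(p),$$

$$\epsilon=(k/n)^{1/2}+n^{-r/(2r+1)},\qquad t=\epsilon+\{d(n^\kappa)/n\}^{1/3}.$$

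Thus $k\asymp s\log(ep/s)$, and $d(x)\asymp\min(p,x)$ when $s=p$. Take four disjoint subsamples $I_1,\ldots,I_4$ of size $m=\lfloor n/4\rfloor$. The procedure uses three constants $M_1,M_2,M_3$, and ties are broken in a fixed way.

*Step 1: screening.* Let $\Theta_\epsilon$ be a maximal $\epsilon$-separated subset of $\Theta$. Let $\mathcal G_\epsilon\subset\mathcal G$ be a sup-norm $\epsilon$-net with $\log|\mathcal G_\epsilon|\le C\epsilon^{-1/r}$ (van der Vaart & Wellner, 1996, Theorem 2.7.1). Let $\mathcal F$ be the list of functions $f_{b,\gamma}$ indexed by $\Theta_\epsilon\times\mathcal G_\epsilon$. With $\psi(x)=\mathrm{sign}(x)\log(1+|x|+x^2/2)$ and $\lambda=1/(18L^2)$, put

$$T(f_1,f_2)=\sum_{i\in I_1}\psi\Big(\lambda\{W_i-f_1(Z_i)\}^2-\lambda\{W_i-f_2(Z_i)\}^2\Big).$$

Let $\hat B$ be the set of $b\in\Theta_\epsilon$ for which some $\gamma\in\mathcal G_\epsilon$ satisfies

$$\max_{f\in\mathcal F}T(f_{b,\gamma},f)\le M_1n\epsilon^2.$$

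If this set is empty, replace it by one point of $\Theta_\epsilon$.

*Step 2: selection.* Let $\hat{\mathcal N}$ be a maximal subset of $\hat B$ with pairwise distances above $M_2t$. Let $\bar W$ be $W$ clipped at $\pm\tau$, where $\tau=t^{-1/(\nu-1)}$. Put

$$\hat b=\arg\max_{b\in\hat{\mathcal N}}\sum_{i\in I_2}\bar W_i\,I(b^TZ_i>0).$$

*Step 3: threshold correction.* Put $h_0=\epsilon^{1/r}$, $V_i=\hat b^TZ_i$, $\phi(x)=(1,x,\ldots,x^\ell)^T$ and

$$\hat Q=\frac1{mh_0}\sum_{i\in I_3}\phi(V_i/h_0)\phi(V_i/h_0)^TI(|V_i|\le2h_0).$$

Check whether $r\ge2$ and

$$\max_{b,b'\in\hat B}\|b-b'\|\le h_0,\qquad\max_{b,b'\in\hat B}\|b_*-b'_*\|\le M_3\epsilon,\qquad\lambda_{\min}(\hat Q)\ge1/M_3. \tag{4}$$

If not, set $\tilde b=\hat b$. If so, fit a polynomial $\hat\mu$ of degree $\ell$ by least squares to the pairs $(V_i,W_i)$ with $i\in I_3$ and $|V_i|\le2h_0$. Let $\hat\alpha$ minimise $|\hat\mu|$ on $[-2h_0,2h_0]$, and set $\tilde b=\hat b-\hat\alpha e_0$.

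The recommended rule is $\mathcal D_{\tilde b}$. Step 1 combines pairwise testing over a net (Birgé, 2006) with the truncated min–max criterion of Audibert and Catoni (2011). Risk minimisation over a net, as in Step 2, was used by Audibert and Tsybakov (2007). Here the net is built from the data, and Lemma 2.1 controls its size.

The last subsample is needed only to estimate $g'(0)\beta$ itself. Let $K$ be a symmetric Lipschitz density on $\mathbb R$ with support $[-1,1]$. Let $(\hat a_0,\hat a_1)$ minimise

$$\sum_{i\in I_4}(W_i-a_0-a_1\tilde b^TZ_i)^2K(\tilde b^TZ_i/h),$$

and put $\hat\theta=\hat a_0e_0+\hat a_1\tilde b$.

**Theorem 3.1:** *Assume (C1)–(C3). There are $M_1,M_2,M_3$ and $C$, depending only on $(r,q,\nu,L,\Lambda)$, for which the following hold.*

*(i) For all $n\ge4$ and $2\le s\le p$,*

$$E\,\mathrm{Reg}(\tilde b)\le C\Big[\frac kn+\Big\{\frac{d(n^\kappa)}n\Big\}^{2/3}\Big].$$

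*(ii) If also $r\ge2$ and (C4) holds, then*

$$E\,\mathrm{Reg}(\tilde b)+E\|\tilde b-\beta\|^2\le C\{k/n+n^{-2r/(2r+1)}\}.$$

*(iii) In the setting of (ii), let $n\to\infty$ with the joint law of $(U,W)$ fixed, while $p$ and $s$ may grow. Suppose that $U$ has a density $f_U$, and that $f_U$ and $\sigma^2(u)=E(W^2|U=u)$ are continuous at zero. If $nh^3\to\infty$, $nh^5\to0$ and $kh\to0$, then in Euclidean norm*

$$(mh)^{1/2}(\hat\theta/\hat a_1-\beta)=\frac{\zeta_{0n}}{g'(0)}e_0+o_p(1),\qquad(mh^3)^{1/2}\{\hat\theta-g'(0)\beta\}=\zeta_{1n}\beta+o_p(1),$$

*where $(\zeta_{0n},\zeta_{1n})$ converges in distribution to a centred normal vector with covariance matrix*

$$\frac{\sigma^2(0)}{f_U(0)}\,\mathrm{diag}\Big(\int K^2,\ \frac{\int u^2K^2}{(\int u^2K)^2}\Big).$$

Part (i) is the main result. For fixed $p$, part (ii) gives the error $n^{-2/5}$ when $r=2$, and a smaller error when $r>2$.

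Part (iii) follows from (ii) by standard local linear arguments. We include it because the limit law in Xiong et al. (2017) needs a correction. The matrix inverted in their proof is an integral of $zz^T$ over the hyperplane $\beta^Tz=0$, so it has $\beta$ in its null space. Their argument therefore does not give the rate $(nh)^{1/2}$ along $\beta$. In (iii), the scale $g'(0)$ has the usual rate for a derivative.

We turn to lower bounds. Let $\mathcal P$ be the class of models satisfying (C1)–(C3), and let $\mathcal P_0$ be the subclass that also satisfies (C4). Put $p_n=n^\kappa(\log n)^{-3\kappa/2}$.

**Theorem 3.2:** *Suppose that $L$ is sufficiently large given $(r,\pi)$, and that $\Lambda$ is sufficiently large given $(r,q,L)$. For all $n\ge4$ and $2\le s\le p$, the following hold.*

*(i) With the infimum taken over all data-based rules, linear or not,*

$$\inf_{\hat{\mathcal D}}\sup_{\mathcal P}E\,\mathrm{Reg}(\hat{\mathcal D})\ge c\min\Big[1,\ \frac kn+\Big\{\frac{d(p_n)}n\Big\}^{2/3}\Big].$$

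*(ii) Over $\mathcal P_0$, the minimax regret and the minimax mean squared error for $\beta$ are both at least $c\min\{1,\ k/n+n^{-2r/(2r+1)}\}$.*

*Both bounds remain true if (1) is required everywhere with a strictly increasing $C^\infty$ link, $X$ has a positive $C^\infty$ density, and $|Y|=1$.*

Suppose $k\le n$. Theorem 3.1(ii) is then sharp up to constants. Since $d$ is concave and $d(0)=0$, Theorem 3.1(i) is sharp within a factor $C(\log n)^\kappa$, where $\kappa<1/4$. It is sharp up to constants if $k\ge n^{(1+2\kappa)/3}$, or if $s\le n^{\kappa-\eta}$ for a fixed $\eta>0$. When $s=p$, the rates are as follows.

| Dimension | Minimax regret over $\mathcal P$, within $(\log n)^\kappa$ |
|---|---|
| $2\le p\le n^\kappa$ | $(p/n)^{2/3}$ |
| $n^\kappa\le p\le n^{(1+2\kappa)/3}$ | $n^{-2qr/(3qr+2)}$ |
| $n^{(1+2\kappa)/3}\le p\le n$ | $p/n$ |

The first row shows that the regret $n^{-4/5}$ cannot hold uniformly over covariate densities, even with two covariates and a smooth link. In the second row the rate does not depend on $p$. In the third row the rate is parametric, although the index may be unidentified.

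For example, with $r=2$, $q=4$ and $p=n^{5/13}$, our bound is $n^{-8/13}$, whereas $(p/n)^{2/3}=n^{-16/39}$. If (C3) holds for every $q$, with $\Lambda$ depending on $q$, then the regret $O(k/n+n^{-2/3+\eta})$ is attainable for every $\eta>0$, even when $r=1$.

We have not closed the logarithmic gap. Nor do we show that these rates can be attained in polynomial time, or without knowledge of $s$ and the constants in the conditions.

## Appendix

Throughout, $\xi$ is a standard normal vector. We use three published inequalities.

**(F1)** Sudakov's inequality (Ledoux & Talagrand, 1991, Theorem 3.18). The logarithms of the $\eta$-packing and $\eta$-covering numbers of a bounded Euclidean set $\mathcal A$ are at most $C\eta^{-2}(E\sup_{a\in\mathcal A}\xi^Ta)^2$.

**(F2)** Let $P_m$ be the empirical measure of $m$ observations. Let a finite class of functions have a bounded envelope $F$. Suppose that, for every finitely supported $Q$ and $0<\eta\le1$, its $L_2(Q)$ covering number at radius $\eta\|F\|_{L_2(Q)}$ is at most $(a/\eta)^v$, where $a\ge e$ and $v\ge1$. If $\max_f\|f\|_2\le\sigma\le\|F\|_2$, then

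$$E\max_f|(P_m-P)f|\le C\Big\{\sigma\sqrt{\frac{v\log(a\|F\|_2/\sigma)}m}+\frac{v\|F\|_\infty\log(a\|F\|_2/\sigma)}m\Big\}$$

(Chernozhukov, Chetverikov, & Kato, 2014, Corollary 5.1).

**(F3)** If a finite class is bounded by $\tau$, then $M=\max_f|(P_m-P)f|$ satisfies $(EM^2)^{1/2}\le C(EM+\tau/m)$ (Ledoux & Talagrand, 1991, Theorem 6.20).

**Lemma A.1:** *Assume (C1)–(C3). Let $x\ge n^{-1/2}$, $\|v\|\le4x$ and $D=v^TZ$. For $j=0,1$,*

$$E\big[|D|^jI\{|U|\le5\max(x,|D|)\}\big]\le Cx\|v\|^j.$$

*Moreover, $\mathrm{Reg}(b)\le C(\|b-\beta\|^2+1/n)$ for every $b\in\mathbb R^{p+1}$.*

**Proof:** By (C3), applied to $v$ and $e_0$, and Hölder's inequality, the event $|D|\le x$ contributes at most $5\Lambda x\|v\|^j$. For $i\ge1$, the event $2^{i-1}x<|D|\le2^ix$ contributes at most

$$(2^{i-1}x)^{j-q}E\{|D|^qI(|U|\le5\cdot2^ix)\}\le Cx\|v\|^j2^{i(1+j-q)}.$$

These terms are summable because $q>2$.

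For the last claim, take $v=b-\beta$ and $x=\max(\|v\|,n^{-1/2})$. The rules $\mathcal D_b$ and $\mathcal D_\beta$ differ only if $|U|\le|D|$, and then $|\Delta|\le L|D|$ by (2). □

**Proof of Lemma 2.1:** Each $\gamma\in\mathcal G$ has an inverse on $[-1/L,1/L]$. This inverse is $L$-Lipschitz and, by the chain rule, has $C^r$ norm at most $C$.

Suppose that $f=f_{b,\gamma}$ satisfies $\|f-f^*\|_2\le\rho$. The event $H=\{|f-f^*|\ge c_0/2\}$ has probability at most $C\rho^2$. On $S\setminus H$ we have $f^*=\Delta$ and $|f|<c_0$, so $b^TZ=\gamma^{-1}(f)$. Hence

$$|b^TZ-\gamma^{-1}(\Delta)|\le L|f-f^*|\quad\text{on }S\setminus H. \tag{A1}$$

Take two such pairs $(b_1,\gamma_1)$ and $(b_2,\gamma_2)$. Put $v=b_1-b_2$ and $\varphi=\gamma_1^{-1}-\gamma_2^{-1}$. Use (A1) outside the two exceptional events. On their union, use $|\varphi|\le2$, Hölder's inequality and $E|v^TZ|^q\le\Lambda\|v\|^q$. This gives

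$$\|\{v^TZ-\varphi(\Delta)\}I_S\|_2\le C\rho+C\rho^{1-2/q}\|v\|. \tag{A2}$$

By (C3), $\|v^TZI_S\|_2\ge\Lambda^{-1/2}\|v\|$. If $\gamma_1=\gamma_2$, then $\varphi=0$, and (i) follows for $\rho$ below a small constant. For larger $\rho$ it follows from the boundedness of $\Theta$.

For (ii), divide $[-c_0/2,c_0/2]$ into $J=\lceil\rho^{-1/r}\rceil$ equal cells. Let $\mathcal H\subset L_2(P)$ consist of the variables that vanish outside $S$ and are polynomials in $\Delta$ of degree at most $\ell$ on each cell. Choose an orthonormal basis $(\chi_i)$ of $\mathcal H$ with each element supported on one cell. There are at most $\ell+1$ elements per cell.

Let $\Gamma_\rho$ be the matrix with rows $E(\chi_iZ^T)$. Then $\|\Gamma_\rho v\|$ is the norm of the projection of $v^TZI_S$ on $\mathcal H$, so $\Gamma_\rho$ has operator norm at most $C$. By Taylor's theorem, $\varphi(\Delta)I_S$ is within $C\rho$ of $\mathcal H$. Thus (A2) gives

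$$\Lambda^{-1/2}\|v\|\le\|\Gamma_\rho v\|+C\rho+C\rho^{1-2/q}\|v\|.$$

Arguing as for (i), and enlarging $C_1$, we obtain

$$\|b_1-b_2\|\le C_1\{\rho+\|\Gamma_\rho(b_1-b_2)\|\},\qquad b_1,b_2\in B(\rho). \tag{A3}$$

Let $\pi_j$ be the probability that $\Delta$ lies in cell $j$. By Hölder's inequality, a row of $\Gamma_\rho$ belonging to that cell has squared norm at most $\Lambda^{2/q}\pi_j^{1-2/q}$. Since $N(\rho)=1$ for large $\rho$, we may suppose that $\rho\le C$. By concavity, the Frobenius norm then satisfies

$$\|\Gamma_\rho\|_F^2\le C\sum_j\pi_j^{1-2/q}\le CJ^{2/q}\le C\rho^{-2/(qr)}. \tag{A4}$$

For $y\ge\rho$ we have $B(\rho)\subset B(y)$. Hence $B(\rho)$ is covered by at most $N(y)$ balls of radius $2C_1y$ with centres in $\Theta$. Rescale each ball to the unit ball and apply (A3). This gives

$$N(\rho)\le N(y)N_0(\eta),\qquad\eta=\rho/(2C_1y), \tag{A5}$$

where $N_0(\eta)$ is the $\eta$-packing number of $\{\Gamma_\rho v:\|v\|\le1,\ v\text{ is }(2s+1)\text{-sparse}\}$.

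First take $y=2\rho$. By (F1) and (A4), $\log N_0(\eta)\le C\rho^{-2/(qr)}$. Iterating (A5) and summing a geometric series yields

$$\log N(\rho)\le C\rho^{-2/(qr)}. \tag{A6}$$

This proves (ii) when $\rho^{-2/(qr)}\le s$.

Otherwise take $y=s^{-qr/2}>\rho$. Then $\log N(y)\le Cs$ by (A6). Also $\eta\le1/2$, and $\|\Gamma_\rho\|_F^2\le Cs/\eta$ because $2/(qr)<1$. Call a column of $\Gamma_\rho$ long if its norm exceeds $\eta$. There are at most $Cs/\eta^3$ long columns. Split $v=v^{(1)}+v^{(0)}$ into its parts on the long columns and on the others. Counting supports and comparing volumes shows that the vectors $\Gamma_\rho v^{(1)}$ are covered by $\exp\{Cs\log(1/\eta)\}$ balls of radius $\eta/4$.

For the other columns, let $\zeta_j$ be the inner product of column $j$ with $\xi$. Its variance $w_j$ is at most $\eta^2$, so $E\{\zeta_j^2I(\zeta_j^2>z)\}\le Cw_je^{-z/(4\eta^2)}$. With $z=12\eta^2\log(1/\eta)$,

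$$E\sup_v(\xi^T\Gamma_\rho v^{(0)})^2\le(2s+1)z+\sum_jE\{\zeta_j^2I(\zeta_j^2>z)\}\le Cs\eta^2\log(1/\eta).$$

By (F1), the vectors $\Gamma_\rho v^{(0)}$ are also covered by $\exp\{Cs\log(1/\eta)\}$ balls of radius $\eta/4$. Two vectors $v$ assigned to the same pair of balls have images at most $\eta$ apart. Therefore

$$\log N_0(\eta)\le Cs\log(1/\eta)\le Cs\log\{1+\rho^{-2/(qr)}/s\},$$

and (A5) completes the proof. □

**Proof of Theorem 3.1:** Parts (i) and (ii) are trivial when $\epsilon$ exceeds a fixed constant, because $\mathrm{Reg}(\tilde b)\le L$ and $\|\tilde b-\beta\|\le C+2\epsilon^{1/r}$. We therefore take $\epsilon$, and hence $t\le\epsilon+\epsilon^{2/3}$, to be small. Note that

$$n\epsilon^2\ge\max(k,\epsilon^{-1/r}),\qquad nt^3\ge d(n^\kappa)\ge c,\qquad t^2\le C[k/n+\{d(n^\kappa)/n\}^{2/3}]. \tag{A7}$$

*Step 1: the screened set.* Choose $(b^\circ,\gamma^\circ)\in\Theta_\epsilon\times\mathcal G_\epsilon$ with $\|b^\circ-\beta\|\le\epsilon$ and $\|\gamma^\circ-g\|_\infty\le\epsilon$. Put $f^\circ=f_{b^\circ,\gamma^\circ}$ and $D=(b^\circ-\beta)^TZ$.

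For real $x$ and $y$, either $[y]=[x]$ or $[y]$ lies between $x$ and $y$. So $(x-[y])^2-(x-[x])^2\le(x-y)^2$. The event $|U|\le1$ therefore contributes at most $E(\epsilon+L|D|)^2$ to

$$\mathcal E(f^\circ)=E\{(\Delta-f^\circ)^2-(\Delta-f^*)^2\}.$$

On $|U|>1$ we have $f^\circ=f^*$ unless $|D|>1/2$, which has probability at most $C\epsilon^2$. Hence $\mathcal E(f^\circ)\le C\epsilon^2$.

By (3), Lemma 2.1(i) and a volume comparison, the number of members of $\mathcal F$ with $\mathcal E(f)\le j^2\epsilon^2$ is at most

$$|\mathcal G_\epsilon|\binom ps(1+2C_1j)^{s+1}\le\exp(Cjn\epsilon^2),\qquad j\ge1. \tag{A8}$$

By (C2) and (3), the variable $(W-f^\circ)^2-(W-f)^2$ has second moment at most

$$9L^2\|f-f^\circ\|_2^2\le18L^2\{\mathcal E(f)+\mathcal E(f^\circ)\}.$$

Since $e^{\psi(x)}\le1+x+x^2/2$ for all real $x$,

$$Ee^{T(f^\circ,f)}\le\exp[m\lambda\{3\mathcal E(f^\circ)-\mathcal E(f)\}/2].$$

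Let $\Sigma=\sum_{f\in\mathcal F}\exp\{T(f^\circ,f)+m\lambda\mathcal E(f)/4\}$. Grouping its terms by (A8),

$$E\Sigma\le e^{Cn\epsilon^2}\sum_{j\ge1}\exp[\{Cj-c(j-1)^2\}n\epsilon^2]\le e^{C_2n\epsilon^2}.$$

Take $M_1=C_2+1$ and $\Omega=\{\log\Sigma\le M_1n\epsilon^2\}$. Then $P(\Omega^c)\le e^{-n\epsilon^2}\le C\epsilon^2$ by Markov's inequality and (A7).

On $\Omega$, the function $f^\circ$ passes the screening. Any $f$ that passes it has $T(f^\circ,f)=-T(f,f^\circ)\ge-M_1n\epsilon^2$, and hence $m\lambda\mathcal E(f)/4\le2M_1n\epsilon^2$. Thus, for some $C_3\ge1$,

$$b^\circ\in\hat B\subset B(C_3\epsilon)\quad\text{on }\Omega. \tag{A9}$$

The losses are bounded, so $\Omega^c$ contributes at most $C\epsilon^2$ to (i) and (ii). In Steps 2–4 we condition on a first subsample for which $\Omega$ holds.

*Step 2: the regret of $\hat b$.* Take $M_2=2C_1C_3$. By (A9), $|\hat{\mathcal N}|\le N(C_3t)$. Also, some $\bar b\in\hat{\mathcal N}$ has $\|\bar b-\beta\|\le(M_2+1)t$, so $\mathrm{Reg}(\bar b)\le Ct^2$ by Lemma A.1. Put

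$$x_b=t+\mathrm{Reg}(b)^{1/2},\qquad G(b)=(P_m-P)\{\bar W(\mathcal D_b-\mathcal D_\beta)\},$$

where $P_m$ is based on $I_2$. Splitting at $|U|=x_b$ and using (2) and (C3), we get

$$P(\mathcal D_b\ne\mathcal D_\beta)\le Cx_b. \tag{A10}$$

Let $M(x)$ be the maximum of $|G(b)|$ over $b\in\hat{\mathcal N}$ with $x_b\le x$, taken as zero if there is no such $b$. We claim that

$$\{EM(x)^2\}^{1/2}\le C(xt^3)^{1/2},\qquad x\ge t. \tag{A11}$$

Since $x_b$ is bounded, we may take $x\le C$. Since $\nu>2$, we have $\tau t^3\log^2(1/t)\le Ct^2$. In particular $\tau/m\le Ct^2$, so by (F3) it suffices to bound $EM(x)$.

Suppose first that $p>n^\kappa$. Then $nt^3\ge(\log2)\min(s,n^\kappa)$. Since $2/(3qr)=\kappa/(1-\kappa)$,

$$t^{-2/(qr)}\le\begin{cases}Cn^\kappa,&s\ge n^\kappa,\\ Cs(n^\kappa/s)^{1/(1-\kappa)},&s<n^\kappa.\end{cases}$$

In both cases, Lemma 2.1(ii) gives $\log(2|\hat{\mathcal N}|)\le Cd(n^\kappa)\le Cnt^3$. By (C2) and (A10), the summands of $G(b)$ have variance at most $Cx$. Bernstein's inequality and a union bound give

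$$EM(x)\le C\{(xt^3)^{1/2}+\tau t^3\}\le C(xt^3)^{1/2}.$$

Suppose next that $p\le n^\kappa$, so that $k\le nt^3$. We need a VC bound without a logarithm, of the kind obtained for classification by Hanneke et al. (2026), and we prove it directly. On $j\ge s+1$ points, the rules $\mathcal D_b$ with $b\in\Theta$ produce at most $\binom ps\{ej/(s+1)\}^{s+1}$ patterns. Their VC dimension is therefore at most $Ck$.

Put $\bar U=\min(|U|,1)$, $S_0=\{\bar U\le x\}$ and $S_j=\{2^{j-1}x<\bar U\le2^jx\}$ for $j\ge1$. Only $j\le C\log(1/t)$ occur. By (C3) and (2), for $x_b\le x$,

$$P(S_j)\le C2^jx,\qquad P(S_j,\ \mathcal D_b\ne\mathcal D_\beta)\le C2^{-j}x.$$

Apply (F2) to the functions $\bar W(\mathcal D_b-\mathcal D_\beta)I_{S_j}$, with $\sigma_j^2=C2^{-j}x$ and envelope $F_j=|\bar W|I_{S_j}+\sigma_j$. The covering condition holds with $a\le C$ and $v\le Ck$. This follows from the covering bound for VC classes (van der Vaart & Wellner, 1996, Theorem 2.6.4), applied to the probability measure proportional to $F_j^2\,dQ$. Since $\|F_j\|_2/\sigma_j\le C2^j$,

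$$EM(x)\le C\sum_{j\le C\log(1/t)}\big[\{2^{-j}(j+1)xt^3\}^{1/2}+(j+1)\tau t^3\big]\le C(xt^3)^{1/2}.$$

This proves (A11).

Let $\Xi=\max_{b\in\hat{\mathcal N}}|G(b)|/x_b$. Then $\Xi\le\sum_{j\ge1}M(2^jt)/(2^{j-1}t)$, so (A11) gives $E\Xi^2\le Ct^2$. By (C2), $|E(\bar W|Z)-\Delta|\le L^\nu\tau^{1-\nu}=L^\nu t$. The definition of $\hat b$ and (A10) now imply

$$\mathrm{Reg}(\hat b)\le\mathrm{Reg}(\bar b)+(\Xi+Ct)(x_{\hat b}+x_{\bar b}).$$

As $x_{\bar b}\le Ct\le Cx_{\hat b}$, this yields $x_{\hat b}\le C(\Xi+t)$. Therefore

$$E\,\mathrm{Reg}(\hat b)\le Ct^2. \tag{A12}$$

*Step 3: the correction is accurate whenever it is made.* Condition also on the second subsample. Suppose that $r\ge2$ and that the first two inequalities in (4) hold. Write

$$V=\hat b^TZ=U+\alpha+D,\qquad\alpha=\hat b_0-\beta_0,\qquad D=(\hat b_*-\beta_*)^TX.$$

By (A9), $\|\hat b-\beta\|\le2h_0$ and $\|\hat b_*-\beta_*\|\le C\epsilon$. On $|V|\le2h_0$ we have $|U|\le5\max(h_0,|D|)$. Lemma A.1 then gives

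$$P(|V|\le2h_0)\le Ch_0,\qquad E\{|D|I(|V|\le2h_0)\}\le Ch_0\epsilon.$$

On the same event,

$$|\Delta-g(V-\alpha)|\le4L|D|. \tag{A13}$$

For $|U|\le1$ this is the Lipschitz property. For $|U|>1$ it holds because $|D|\ge1/2$ and both terms are bounded by $L$.

Let $\mu$ be the Taylor polynomial of degree $\ell$ of $g(\cdot-\alpha)$ at $\alpha$. Its error on $[-2h_0,2h_0]$ is at most $Ch_0^r=C\epsilon$. Define

$$\zeta=\frac1{mh_0}\sum_{i\in I_3}\phi(V_i/h_0)\{W_i-\mu(V_i)\}I(|V_i|\le2h_0).$$

The preceding bounds give $\|E\zeta\|\le C\epsilon$. By (C2) and (A7), $E\|\zeta-E\zeta\|^2\le C/(mh_0)\le C\epsilon^2$.

If the third inequality in (4) also holds, then $\hat\mu(u)-\mu(u)=\phi(u/h_0)^T\hat Q^{-1}\zeta$. Hence

$$R:=\sup_{|u|\le2h_0}|\hat\mu(u)-g(u-\alpha)|\le C(\epsilon+\|\zeta\|).$$

Since $|\alpha|\le2h_0$,

$$|\hat\alpha-\alpha|/L\le|g(\hat\alpha-\alpha)|\le|\hat\mu(\hat\alpha)|+R\le|\hat\mu(\alpha)|+R\le2R.$$

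Consequently,

$$E\{\|\tilde b-\beta\|^2I(\text{the correction is made})\}\le C\epsilon^2. \tag{A14}$$

Part (i) follows from (A12), (A14), Lemma A.1 and (A7).

*Step 4: under (C4), the correction is made with high probability.* Let $r\ge2$, $\rho=C_3\epsilon$ and $b\in B(\rho)$, with link $\gamma$ and $f=f_{b,\gamma}$. Write $b_*=a\beta_*+w$ with $w\perp\beta_*$. Then $w$ is $2s$-sparse, and

$$b^TZ=aU+a'+w^TX,\qquad a'=b_0-a\beta_0.$$

The event $S$ is determined by $U$. On $S$, the variable $b^TZ-\gamma^{-1}(\Delta)$ equals $w^TX$ plus a bounded function of $U$. By (C4), (A1) and Hölder's inequality on $H$,

$$\Lambda^{-1/2}\|w\|\le\|\{b^TZ-\gamma^{-1}(\Delta)\}I_S\|_2\le C\rho+C\rho^{1-2/q}\|w\|.$$

Thus $\|w\|\le C\rho$.

Let $x=C_4\rho^{2/3}$. If $|U|\ge x$ and $\mathcal D_b\ne\mathcal D_\beta$, then $|f-f^*|\ge x/L$. This event and $\{|w^TX|>x/2\}$ have total probability at most $C\rho^2/x^2$, which is less than $x/\Lambda$ for large $C_4$. By (C4), there are therefore $u_+\in[x,2x]$ and $u_-\in[-2x,-x]$ such that

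$$au_++a'>-x/2,\qquad au_-+a'\le x/2.$$

Subtraction gives $a>-1/2$. Since $a^2=1-\|w\|^2>1/4$, we have $a>0$, and then $|a'|\le5x/2$. It follows that

$$\|b_*-\beta_*\|\le C\epsilon,\qquad\|b-\beta\|\le C\epsilon^{2/3}.$$

As $h_0\ge\epsilon^{1/2}$, the first two inequalities in (4) hold for a large constant $M_3$ and small $\epsilon$.

Fix $\ell+1$ disjoint closed intervals in $[-1,1]$ of a common length $3c_1$. Apply (C4) to the middle third of any one of them, and (C3) to $V-U$. The probability that $V/h_0$ lies in that interval is at least

$$c_1h_0/\Lambda-P(|U|\le h_0,\ |V-U|>c_1h_0)\ge c_1h_0/\Lambda-Ch_0(\epsilon^{2/3}/h_0)^q\ge ch_0.$$

By Chebyshev's inequality, each interval contains at least $cmh_0/2$ of the values $V_i/h_0$, $i\in I_3$, except with probability $C/(mh_0)\le C\epsilon^2$.

By Lagrange interpolation, a polynomial of degree $\ell$ with unit coefficient vector is bounded away from zero, by a constant, throughout at least one of these intervals. So $\lambda_{\min}(\hat Q)\ge c$ outside the exceptional event. Taking $M_3$ large enough and using (A14) and Lemma A.1 proves (ii).

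*Step 5: the limit law.* We have $nh\epsilon^2\le2kh+2hn^{1/5}\to0$. By (ii), we may condition on the first three subsamples and treat $\tilde b$ as a deterministic sequence with

$$\delta=\|\tilde b-\beta\|=o\{(nh)^{-1/2}\}=o(h).$$

Now put $V=\tilde b^TZ$, $D=V-U$ and $K_j(u)=u^jK(u)$ for $j=0,1,2$. Then

$$|K_j(V/h)-K_j(U/h)|\le C\min(1,|D|/h)\,I(|U|\le h+|D|).$$

By Lemma A.1, the first and second moments of the left side are $O(\delta)=o(h)$. Consequently,

$$\frac1{mh}\sum_{i\in I_4}K_j(V_i/h)\to f_U(0)\int K_j$$

in probability, where $f_U(0)>0$ by (C4).

As in (A13), $|\Delta-g'(0)V|\le C(|D|+h^2)$ when $|V|\le h$. By Lemma A.1, replacing $g'(0)V_i$ by $\Delta(Z_i)$ in

$$(mh)^{-1/2}\sum_{i\in I_4}K_j(V_i/h)\{W_i-g'(0)V_i\},\qquad j=0,1,$$

has an $L_1$ cost of $O\{(mh)^{1/2}(\delta+h^2)\}=o(1)$. The summands are then centred given $Z_i$. Replacing $V_i$ by $U_i$ therefore has a mean square cost of $O(\delta/h)=o(1)$.

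By (C2) and Lyapunov's theorem, the two sums converge jointly to a centred normal vector with covariance $\sigma^2(0)f_U(0)\,\mathrm{diag}(\int K_0^2,\int K_1^2)$. The normal equations give the stated limit for

$$\zeta_{0n}=(mh)^{1/2}\hat a_0,\qquad\zeta_{1n}=(mh^3)^{1/2}\{\hat a_1-g'(0)\}.$$

Substituting in $\hat\theta=\hat a_0e_0+\hat a_1\tilde b$ proves (iii). □

**Proof of Theorem 3.2:** In each construction, $Y\in\{-1,1\}$, $E(Y|A,Z)=A\Delta(Z)$ and $|\Delta|\le1/2$. Then (C2) holds for large $L$. Two such models with the same law of $Z$ have $n$-sample Kullback–Leibler divergence at most $2n\|\Delta-\Delta'\|_2^2$.

Suppose that $N\ge2$ models share the law of $Z$, and that every pair satisfies, in one of its two orders,

$$n\|\Delta-\Delta'\|_2^2\le c_2\log N,\qquad P(U\ge\delta/3,\ U'\le-\delta/3)\ge c\delta, \tag{A15}$$

where $\delta\le1$ and $c_2$ is a small absolute constant. By (2), the regrets of any rule under two of these models sum to at least $c\delta^2$. By Fano's inequality, or Le Cam's when $N=2$, every test among them has maximal error probability bounded away from zero (Tsybakov, 2009, Chapter 2). Apply this to the test that selects the model under which the estimated rule has least regret. The minimax regret is then at least $c\delta^2$. The same bound holds for squared error if the vectors $\beta$ are $c\delta$-separated.

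For $1\le p'\le p-1$, the Varshamov–Gilbert bounds (Massart, 2007, Lemmas 4.7 and 4.10) provide a set $\mathcal V$ of $(s-1)$-sparse unit vectors in $\mathbb R^{p'}$, with pairwise distances at least $1/2$, such that

$$|\mathcal V|\ge2,\qquad\log|\mathcal V|\ge cs\log(1+p'/s). \tag{A16}$$

Let $X_1\sim N(0,1)$ and $\xi\sim N(0,I_{p'})$ be independent. For distinct $v,v'\in\mathcal V$, the variables $(v+v')^T\xi$ and $(v-v')^T\xi$ are independent. Hence

$$P\{|X_1|\le\delta,\ |(v+v')^T\xi|\le2,\ (v-v')^T\xi\ge6\}\ge c\delta. \tag{A17}$$

On this event, $X_1+\delta v^T\xi\ge\delta$ and $X_1+\delta v'^T\xi\le-\delta$.

Put $g_0(u)=\tanh(u)/2$, $\omega=(1+\delta^2)^{1/2}$ and $\beta_v=(0,1,\delta v^T,0,\ldots,0)^T/\omega$. Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Below, $c_3$ is a sufficiently small constant.

*Step 1: nondegenerate designs.* Let $X\sim N(0,I_p)$. In both families of this step, (C3) and (C4) hold for large $\Lambda$, by normality and because $S\supset\{|U|\le c_0/(2L)\}$.

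For the first family, take $p'=p-1$, $\xi=(X_2,\ldots,X_p)^T$, $\delta^2=c_3\min(1,k/n)$ and $\Delta_v=g_0(\omega\beta_v^TZ)$. Then (C1) holds and $\|\Delta_v-\Delta_{v'}\|_2\le\delta$. So (A15) follows from (A16) and (A17).

For the second family, take $h=n^{-1/(2r+1)}$, $\delta=c_3h^r$ and the two contrasts

$$g_0(X_1),\qquad g_0\{X_1+\delta\chi_0(X_1/h)\}.$$

They satisfy (C1) with indices $X_1$ and $X_1+\delta$. Their squared $L_2$ distance is at most $C\delta^2h=Cc_3^2/n$. The event $-2\delta/3\le X_1\le-\delta/3$ gives the second part of (A15).

In both families the vectors $\beta$ are $c\delta$-separated. This proves (ii), and the term $k/n$ in (i).

*Step 2: covariates near a curve.* Note that $p_n\ge1$. Take

$$p'=\min(p-1,\lceil p_n\rceil),\qquad J=\lceil64(p')^{q/2}\rceil,\qquad\delta^3=c_3d(p_n)/n.$$

By (A16), $\log|\mathcal V|\ge c\,d(p_n)$. Since $d(p_n)\le p_n$ and $1/3+qr/2=1/(3\kappa)$,

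$$\delta J^r(\log J)^{1/2}\le Cc_3^{1/3}n^{-1/3}p_n^{1/(3\kappa)}(\log n)^{1/2}=Cc_3^{1/3}. \tag{A18}$$

We claim that there are $a_1,\ldots,a_J\in\mathbb R^{p'}$ such that, for all unit vectors $w$,

$$\frac1J\sum_i|a_i^Tw|^q\le C,\qquad\frac1J\sum_i(a_i^Tw)^2\ge\frac14, \tag{A19}$$

and such that $\max_i|a_i^Tv|\le(6\log J)^{1/2}$ for at least three quarters of the vectors $v\in\mathcal V$.

To see this, take the $a_i$ to be the rows of a standard Gaussian matrix, and use the following facts (for the first two, see Vershynin, 2018, Chapters 7 and 8).

- By Chevet's inequality, its expected norm from $\ell_2$ to $\ell_q$ is at most $C(\sqrt{p'}+J^{1/q})\le CJ^{1/q}$. So the first bound in (A19) holds with probability at least $3/4$.
- Its least singular value is below $\sqrt J-\sqrt{p'}-x$ with probability at most $2e^{-x^2/2}$. Taking $x=3\sqrt J/8\ge3$ gives the second bound with probability at least $1-2e^{-9/2}$.
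- Each $v$ violates the last requirement with probability at most $2J^{-2}$. So more than a quarter of them do so with probability at most $8J^{-2}$.

The three failure probabilities sum to less than one, which proves the claim. Discard the violating vectors from $\mathcal V$. Then (A16) still holds with a smaller $c$.

Let $u_0=1/(8L)$, let $\chi$ be a non-zero smooth function supported in $(0,1)$, and define

$$\Psi(u)=\sum_{i=1}^Ja_i\,\chi\{J(u/u_0-1)-i+1\},\qquad F_v(u)=u+\delta v^T\Psi(u).$$

The function $\Psi$ is supported in $(u_0,2u_0)$. By (A18), $\delta v^T\Psi$ has $C^r$ norm at most $1/2$. Thus $1/2\le F_v'\le3/2$, and $F_v$ is the identity outside $(u_0,2u_0)$. The link

$$g_v(u)=g_0\{F_v^{-1}(\omega u)\}$$

is smooth and strictly increasing. Its restriction to $[-1,1]$ lies in $\mathcal G$ once $L$ exceeds a constant depending only on $r$.

Given $X_1$, let $\sigma=1$ with probability $\chi_0(X_1/\delta)$, and $\sigma=\delta^{1/2}$ otherwise, independently of $\xi$. Put

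$$(X_2,\ldots,X_{p'+1})^T=\Psi(X_1)+\sigma\xi.$$

Let the vector $X''$ of remaining covariates be standard normal and independent of all these variables. The law of $X$ has a positive $C^\infty$ density and does not depend on $v$. Put $U_v=\beta_v^TZ$ and $\Delta_v=g_v(U_v)$. Then (C1) holds, and

$$\omega U_v=F_v(X_1)+\delta\sigma v^T\xi,\qquad|\Delta_v-g_0(X_1)|\le\delta\sigma|v^T\xi|. \tag{A20}$$

Since $E\sigma^2\le C\delta$, we have $\|\Delta_v-\Delta_{v'}\|_2^2\le C\delta^3$. This gives the first part of (A15). When $|X_1|\le\delta$, we have $\sigma=1$ and $F_v(X_1)=X_1$, so (A17) gives the second part.

It remains to verify (C3). A unit linear combination of $Z$ has the form

$$R=w_0+w_1X_1+w^T\Psi(X_1)+\sigma w^T\xi+w''^TX''.$$

By (A19), $E|R|^q\le C$. To bound $E\{|R|^qI(|U_v|\le x)\}$, fix $\sigma$ at each of its two values in turn and add the two expectations.

Given $(\xi,X'')$, the event $|U_v|\le x$ confines $X_1$ to an interval of length at most $Cx$. Hence all terms of $R$ other than $w^T\Psi(X_1)$ contribute at most $Cx$. That term vanishes unless $F_v(X_1)\ge u_0$. Given such an $X_1$, the variable $\omega U_v$ is normal with mean at least $u_0$. Its density on $[-u_0/2,u_0/2]$ is then at most $C/u_0$, whatever its variance. So $P(|U_v|\le x\,|\,X_1)\le Cx$, and this term also contributes at most $Cx$. This proves the first part of (C3).

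For the second part, conditioning on $X_1$ gives

$$E\{R^2I(|X_1|\le2u_0)\}\ge E\big[\{w_0+w_1X_1+w^T\Psi(X_1)\}^2I(|X_1|\le2u_0)\big]+c\|w''\|^2.$$

In the expectation on the right, the interval $[-2u_0,0]$ contributes at least $c(w_0^2+w_1^2)$. By (A19), the interval $[u_0,2u_0]$ contributes at least $\max\{0,\ c\|w\|^2-C(w_0^2+w_1^2)\}$. So the left side is at least a positive constant that does not depend on $c_3$.

By (A20), $S$ contains the event $\{|X_1|\le2u_0,\ \delta|v^T\xi|\le u_0\}$. By Hölder's inequality,

$$E\{R^2I(\delta|v^T\xi|>u_0)\}\le C\delta^{2-4/q}.$$

Hence $E(R^2I_S)\ge c$ for small $c_3$, and (C3) holds for large $\Lambda$. The minimax regret over $\mathcal P$ is therefore at least $c\{d(p_n)/n\}^{2/3}$. Together with Step 1, this proves (i). □
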